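# Hypentropy in Layers: Optimal Trace-Norm Regret for Every Sequence of Gradient Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral hypentropy update of Ghai, Hazan and Singer learns an $m\times n$ matrix of bounded trace norm with regret $O(\sqrt{T\log\min\{m,n\}})$. We replace this worst-case rate by an explicit function $\Gamma$ of the singular values of the gradients. For every prescribed sequence of singular values, every horizon and every shape of matrix, $\Gamma$ is the minimax regret up to a universal constant. The upper bound comes from cutting the hypentropy into layers and tuning their weights online. Without any advance information, the resulting update has regret of order $\Gamma$ plus a jump term, which we show cannot be dropped. This one update is minimax optimal, up to a universal constant, on all orthogonally invariant sets of gradients at once. On some of these sets its regret is $O(\sqrt T)$, while every fixed tuning of the hypentropy update suffers $\Omega(\sqrt{T\log\min\{m,n\}})$.

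## 1 Introduction

Whether an additive or a multiplicative update is preferable on the trace-norm ball depends on the spectra of the gradients. Gradient descent does well when a few singular values dominate, and multiplicative updates do well when the spectrum is flat. Ghai, Hazan and Singer (2019) joined the two through the hypentropy, a regularizer with a scale parameter $\beta$. Their main theorem states that the Spectral Hypentropy Update (SHU) has regret at most

$$4\tau G_\infty\sqrt{T(1+\gamma r)\log(3/\gamma)},\qquad r=\min\{m,n\},\quad \gamma=\beta/\tau\le1,$$

on the ball of radius $\tau$, when the gradients have spectral norm at most $G_\infty$. They ask for a data-dependent way to tune $\beta$.

The resulting rate $\sqrt{T\log r}$ is optimal for flat spectra and long horizons. We determine the optimal rate for all spectra and horizons. It is $\tau$ times

$$\Gamma=\max_{T=t_0\ge t_1\ge\cdots\ge0}\ \sum_{k\ge0}\Big(\sum_{t_{k+1}<t\le t_k}\sigma_{2^k}(G^t)^2\Big)^{1/2},$$

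where $\sigma_i(G^t)$ is the $i$th singular value of the $t$th gradient. The formula describes an adversary who repeatedly halves a set of candidate directions. While about $2^k$ candidates remain, it separates them using the top $2^k$ singular values.

We prove three bounds in terms of $\Gamma$.

- Every learner can be forced to suffer regret $\tau\Gamma/\sqrt8$, even if it knows all the singular values in advance (Theorem 10).
- A learner told the singular values one round ahead can guarantee $160\,\tau\Gamma$ (Theorem 9).
- A learner told nothing, not even $T$ or $G_\infty$, can guarantee $\tau(77\Gamma+44J)$ (Theorem 8).

The jump term $J$ is at most $G_\infty\log_2(2r)$. It is also at most the value of $\Gamma$ on a reordering of the rounds. Hence the last learner is minimax optimal, up to a constant, on every orthogonally invariant set of gradients. For example, under the constraints $\sigma_i(G^t)\le g_i$ it attains the minimax rate, which we show is

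$$\tau\sqrt{T\sum_{i<2^T}g_i^2/i}\ .$$

The factor $\log r$ in the bound for SHU is this harmonic sum for a flat profile.

Our update rests on writing the hypentropy as a uniform mixture of layers, one for each scale above $\beta$. Instead of moving the cutoff $\beta$, we learn a separate weight for each layer.

**Related work.** Schatten-norm regularization (Kakade et al., 2012) with adaptive step sizes (Orabona and Pál, 2018) gives regret $O(\tau(p\sum_t\|G^t\|_p^2)^{1/2})$ for a fixed $p\ge2$. For vectors, Cutkosky (2019a) adapts to all $p$ at a logarithmic cost, and Kwon and Perchet (2016) obtain the optimal rate $\sqrt{T\log s}$ for gains of unknown sparsity $s$. On the trace-norm ball, our bound implies these rates up to constants and can be smaller by an unbounded factor. On the spectraplex, Gong et al. (2025) replace $\log r$ by the relative entropy of the comparator. We obtain a rectangular version of that bound, up to an additive $O(\sqrt T)$.

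The variance bounds of Foster et al. (2018) for matrix prediction carry a factor $\sqrt{\log(m+n)}$ but also use singular vectors, so they are incomparable with ours. Jiang et al. (2026) use smoothings of the trace norm for adaptive learning on a different domain, the spectral-norm ball. For known symmetric convex action and gradient sets, near-optimal regularizers exist (Srebro et al., 2011), and optimal ones can be computed in exponential time (Gatmiry et al., 2024). These results give neither a closed-form rate nor adaptation to an unknown set.

Several of our tools are borrowed. Growing the regularizer by the cost of instability is the principle of AdaHedge (de Rooij et al., 2014). We treat jumps by a multi-scale version of the clipping of Cutkosky (2019b). The lower bound adapts the block construction of Ben-David et al. (2009). A norm resembling $\Gamma$, with one scale and unordered blocks, appears in Montgomery-Smith (1990).

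**Organization of paper.** Sec. 3 introduces the layers and the rule for their weights. Sec. 4 lifts them to matrices and proves the regret bounds. Sec. 5 gives the lower bound and its consequences. App. A proves a standard regret lemma, App. B separates our update from SHU, and App. C shows that the jump term cannot be dropped.

## 2 Problem Setting

**Notation.** Matrices lie in $\mathbb R^{m\times n}$, with $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$ and $r=\min\{m,n\}$. Singular values are listed in nonincreasing order and are zero beyond index $r$. We write $\|X\|_p$ for the Schatten norm, so $p=1,2,\infty$ give the trace, Frobenius and spectral norms. Let $B_{\rm tr}(\tau)=\{X:\|X\|_1\le\tau\}$ and

$$L=\lfloor\log_2r\rfloor,\qquad K=\lceil\log_4r\rceil\le L .$$

**Online Convex Optimization.** In round $t$ the learner picks $W^t$ from a nonempty compact convex set $\mathcal K\subseteq B_{\rm tr}(\tau)$. It then receives a subgradient $G^t$ of a convex loss at $W^t$. By convexity, its regret against $U\in\mathcal K$ is at most

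$$\operatorname{Regret}_T(U)=\sum_{t=1}^T\langle G^t,W^t-U\rangle ,$$

with equality for linear losses. We write $\operatorname{Regret}_T$ for the maximum over $U$, and $S^t=\sum_{u\le t}G^u$. All lower bounds use linear losses. Algorithms and proofs take $\tau=1$. For general $\tau$, run the algorithm on $\mathcal K/\tau$ and multiply its predictions by $\tau$. Diagonal matrices give the vector problem on the $1$-norm ball.

**Complexity of a sequence.** A *spectrum* is a nonincreasing vector in $\mathbb R^r_+$. An *ordered partition* consists of the possibly empty intervals $I_k=\{t:t_{k+1}<t\le t_k\}$, where $T=t_0\ge\dots\ge t_{L+1}=0$. Thus $I_L$ comes first in time and $I_0$ last.

**Definition 1.** For a sequence of spectra $s=(s^1,\dots,s^T)$, let

$$\Gamma(s)=\max_{(I_k)}\sum_{k=0}^L\Big(\sum_{t\in I_k}(s^t_{2^k})^2\Big)^{1/2},\qquad J(s)=\max_{\mathcal M}\sum_{(t,k)\in\mathcal M}s^t_{2^k},\qquad Q_t=\sum_{u\le t}(s^u_1)^2 .$$

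The first maximum is over ordered partitions. The second is over sets of pairs in which no round $t$ and no level $k\in\{0,\dots,L\}$ occurs twice. Unless stated otherwise, $s^t=\sigma(G^t)$.

Placing all rounds in $I_0$ gives the first inequality below, and Cauchy–Schwarz gives the second:

$$\sqrt{Q_T}\le\Gamma\le\sqrt{Q_T\log_2(2r)} .\tag{1}$$

Clearly $J\le\log_2(2r)\max_ts_1^t$. Listing the rounds of $\mathcal M$ in decreasing order of level also shows that

$$J(s)\le\max_{\text{permutations }\pi}\Gamma(s^{\pi(1)},\dots,s^{\pi(T)}).\tag{2}$$

## 3 Layered Hypentropy Divergence

The scalar hypentropy is $\phi_\beta(x)=x\operatorname{arcsinh}(x/\beta)-\sqrt{x^2+\beta^2}$. Let $h(x;\beta)=\sqrt{x^2+\beta^2}-\beta$ be the pseudo-Huber function, which is nonincreasing in $\beta$. The difference $\phi_\beta(x)-\phi_\beta(0)$ has $\beta$-derivative $-h(x;\beta)/\beta$ and vanishes as $\beta\to\infty$. Therefore

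$$\phi_\beta(x)-\phi_\beta(0)=\int_\beta^\infty h(x;\nu)\,\frac{d\nu}{\nu}.\tag{3}$$

We discretize this mixture.

**Definition 2 (Layers).** For $0\le k\le K$, let $\beta_k=4^{-k}$ and $h_k(x)=h(x;\beta_k)$, and set $h_{-1}=0$. Let $\chi_k(x)$ be $\beta_k^{-1/2}$ times the projection of $x$ onto $[-\beta_k,\beta_k]$. Write

$$d_k(v,w)=h_k(v)-h_k(w)-h_k'(w)(v-w).$$

Note that $0\le h_0(x)\le\dots\le h_K(x)\le|x|$.

**Lemma 3.** For all real $v,w$ and $0\le k\le K$,

$$\chi_k(v)^2\le4\big(h_k(v)-h_{k-1}(v)\big),\qquad\big(\chi_k(v)-\chi_k(w)\big)^2\le6\,d_k(v,w).$$

*Proof.* We have $h(v;\beta)=v^2/(\sqrt{v^2+\beta^2}+\beta)$. For $|v|\le\beta_k$ this gives $h_k(v)\ge(\sqrt2-1)v^2/\beta_k$ and $h_{k-1}(v)\le v^2/(8\beta_k)$. The first claim follows in this range. It extends to all $v$ because $h_k-h_{k-1}$ is even and nondecreasing on $[0,\infty)$.

For the second claim, $d_k(v,w)$ is the integral of $|v-x|\,h_k''(x)$ over the interval between $v$ and $w$. The function $h_k''(x)=\beta_k^2(x^2+\beta_k^2)^{-3/2}$ is positive, and is at least $1/(3\beta_k)$ on $[-\beta_k,\beta_k]$. Let $\bar v,\bar w$ be the projections of $v,w$ onto that interval. If they differ, restrict the integral to the interval between them, where $|v-x|\ge|\bar v-x|$. This yields $d_k(v,w)\ge(\bar v-\bar w)^2/(6\beta_k)$. ∎

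### 3.1 Tuning the layers

Given spectra $s^t$, put $a_{t,k}=s^t_{2^k}$. Starting from $q_{0,k}=0$, and with $q_{t,K+1}=0$ throughout, define for $0\le k\le K$

$$\theta_{t,k}=q_{t,k}-q_{t,k+1},\qquad\delta_{t,k}=\frac{a_{t,k}^2}{a_{t,k}+\theta_{t-1,k}},\qquad q_{t,k}=q_{t-1,k}+\delta_{t,k}.\tag{4}$$

Here and below $0/0=0$. The number $\theta_{t,k}$ will serve as the inverse learning rate of layer $k$.

These numbers are nonnegative. Indeed, if all $\theta_{t-1,k}\ge0$, then

$$0\le\delta_{t,k}\le a_{t,k}\le\delta_{t,k}+\theta_{t-1,k}.\tag{5}$$

For $k<K$ it follows that $\theta_{t,k}=\theta_{t-1,k}+\delta_{t,k}-\delta_{t,k+1}\ge a_{t,k}-a_{t,k+1}\ge0$. Also $\theta_{t,K}=q_{t,K}\ge0$.

The recursion stores only $K+1$ numbers, yet it is controlled by the maximum over all ordered partitions.

**Lemma 4.** We have $q_{T,0}\le\sqrt8\,\Gamma(s)$ and $q_{T,k}\le\sqrt{8(K-k+1)Q_T}$.

*Proof.* Set $\Gamma_{t,K+1}=0$ and

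$$\Gamma_{t,k}=\max_{0\le u\le t}\Big\{\Gamma_{u,k+1}+\Big(\sum_{u<j\le t}a_{j,k}^2\Big)^{1/2}\Big\}.$$

Then $\Gamma_{T,0}\le\Gamma(s)$, and $\Gamma_{T,k}\le\sqrt{(K-k+1)Q_T}$ by Cauchy–Schwarz. We prove that $q_{t,k}\le\sqrt8\,\Gamma_{t,k}$ for all $t$, by downward induction on $k$. The case $k=K+1$ is trivial.

Fix $t$ and $k\le K$. Let $M=\sqrt8\,\Gamma_{t,k}$ and $y_u=(\sum_{u<j\le t}a_{j,k}^2)^{1/2}$. The induction hypothesis gives $q_{u,k+1}\le M-\sqrt8\,y_u$ for $0\le u\le t$. Since $y_t=0$, it suffices to show by induction on $u$ that

$$q_{u,k}\le M-\sqrt2\,y_u .$$

This holds at $u=0$ because $M\ge\sqrt8\,y_0$. For the step, write $a=a_{u,k}$ and $\theta=\theta_{u-1,k}$. If $a=0$, neither side changes. Otherwise let $\lambda=a/(a+\theta)\in(0,1]$, so that $\delta_{u,k}=2\lambda a-\lambda^2(a+\theta)\le2\lambda a-\lambda^2\theta$. Then

$$\begin{aligned}
q_{u,k}&\le(1-\lambda^2)\,q_{u-1,k}+\lambda^2q_{u-1,k+1}+2\lambda a\\
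&\le M-\sqrt2\,y_{u-1}-\sqrt2\,\lambda^2y_{u-1}+2\lambda a&&[\text{both hypotheses}]\\
&\le M-\sqrt2\,y_{u-1}+\frac{a^2}{\sqrt2\,y_{u-1}}&&[\text{maximize over }\lambda].
\end{aligned}$$

Finally, $a^2=y_{u-1}^2-y_u^2\le2y_{u-1}(y_{u-1}-y_u)$, which completes the step. ∎

## 4 Spectral Layered Divergence

Strong convexity with respect to the trace norm sees a gradient only through its largest singular value. In this section we prove a substitute in which layer $k$ sees the singular value of index $2^k$.

### 4.1 Matrix Functions

For an odd function $f$, let $f(X)$ be obtained by applying $f$ to the singular values of $X$ and keeping the singular vectors. Define

$$H_k(X)=\sum_ih_k(\sigma_i(X)),\qquad E_k=H_k-H_{k-1}\ge0 .$$

For $k\ge0$ we have $H_k(X)=\operatorname{Tr}(XX^\top+\beta_k^2I)^{1/2}-m\beta_k$. This function is smooth, with gradient $h_k'(X)$. We denote its Bregman divergence by $D_k$.

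Like Ghai et al., we use the symmetrization

$$\hat X=\begin{bmatrix}0&X\\X^\top&0\end{bmatrix},$$

whose eigenvalues are $\pm\sigma_i(X)$ together with zeros. It satisfies $\langle\hat X,\hat Y\rangle=2\langle X,Y\rangle$ and $\operatorname{Tr}h_k(\hat X)=2H_k(X)$. For odd $f$ it satisfies $f(\hat X)=\widehat{f(X)}$.

Take orthonormal eigendecompositions $\hat V=\sum_iv_i\mathbf p_i\mathbf p_i^\top$ and $\hat W=\sum_jw_j\mathbf r_j\mathbf r_j^\top$, and let $c_{ij}=\mathbf p_i^\top\mathbf r_j$. For every function $f$,

$$\mathbf p_i^\top\big(f(\hat V)-f(\hat W)\big)\mathbf r_j=c_{ij}\big(f(v_i)-f(w_j)\big).\tag{6}$$

The matrix $(c_{ij}^2)$ is doubly stochastic. Expanding each trace, as in the proof of Klein's inequality (see Carlen, 2010), gives

$$2D_k(V\|W)=\sum_{i,j}c_{ij}^2\,d_k(v_i,w_j).\tag{7}$$

In particular $D_k\ge0$, so $H_k$ is convex. Summation by parts gives

$$\sum_{k=0}^K\theta_{t,k}H_k=\sum_{k=0}^Kq_{t,k}E_k .\tag{8}$$

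Thus the mixture grows by $\sum_k\delta_{t,k}E_k\ge0$ in round $t$, although individual weights may decrease.

We next bound the size of the mixture. Let $\mathcal D(U)=\sum_i\big(\phi_{1/r}(\sigma_i(U))-\phi_{1/r}(0)\big)$ be the spectral hypentropy of $U$ relative to $0$.

**Lemma 5 (Diameter).** If $\|U\|_1\le1$, then $\sum_k\theta_{T,k}H_k(U)\le\sqrt8\,\Lambda(U)$, where

$$\Lambda(U)=\min\Big\{\Gamma,\ \sqrt{Q_T\,(2+\mathcal D(U))}\Big\}\ \ge\ \sqrt{Q_T}.$$

*Proof.* We have $\sum_kE_k(U)=H_K(U)\le1$ and $q_{T,k}\le q_{T,0}$. So (8) and Lemma 4 give the bound $\sqrt8\,\Gamma$. With Cauchy–Schwarz they also give

$$\Big(\sum_kq_{T,k}E_k(U)\Big)^2\le8Q_T\sum_k(K-k+1)E_k(U)=8Q_T\sum_kH_k(U).$$

The terms with $k\ge K-1$ add up to at most $2$. For the others, use $h_k(x)\le\int_{\beta_{k+1}}^{\beta_k}h(x;\nu)\,d\nu/\nu$ and $\beta_{K-1}>1/r$. By (3), they add up to at most $\mathcal D(U)$. ∎

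### 4.2 Strong Convexity, Layer by Layer

Let $\rho_k=2^{(1-k)/2}$ for $k<K$ and $\rho_K=1$, so that $\sum_k\rho_k\le6$.

**Theorem 6.** Let $\|V\|_\infty,\|W\|_\infty\le1$, and put

$$x_k=\|\chi_k(V)\|_2,\qquad y_k=\|\chi_k(W)\|_2,\qquad z_k=\|\chi_k(V)-\chi_k(W)\|_2 .$$

Then

$$x_k^2\le4E_k(V),\qquad y_k^2\le4E_k(W),\qquad z_k^2\le6D_k(V\|W).\tag{9}$$

Moreover, if $\sigma_{2^k}(G)\le a_k$ for $0\le k\le K$, then

$$|\langle G,V-W\rangle|\le\sum_{k=0}^Kz_k\Big(4a_k\sqrt{x_k^2+y_k^2}+\rho_ka_0\Big).\tag{10}$$

*Proof.* The first two bounds in (9) are Lemma 3 summed over singular values. By (6),

$$2z_k^2=\sum_{i,j}c_{ij}^2\big(\chi_k(v_i)-\chi_k(w_j)\big)^2,$$

so the third follows from Lemma 3 and (7).

For (10), let $g_{ij}=\mathbf p_i^\top\hat G\mathbf r_j$. By (6), $2\langle G,V-W\rangle=\sum_{i,j}g_{ij}c_{ij}(v_i-w_j)$. Assign the pair $(i,j)$ to the class $\mathcal P_k$, where $k\le K$ is the largest index with $\max\{|v_i|,|w_j|\}\le\beta_k$. On $\mathcal P_k$ we have $v_i-w_j=\sqrt{\beta_k}\,(\chi_k(v_i)-\chi_k(w_j))$. Cauchy–Schwarz within each class gives

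$$|\langle G,V-W\rangle|\le\sum_kz_k\sqrt{A_k},\qquad A_k=\frac{\beta_k}2\sum_{(i,j)\in\mathcal P_k}g_{ij}^2 .$$

For the last class, $A_K\le\beta_K\|G\|_2^2\le4^{-K}r\,a_0^2\le a_0^2$.

Now let $k<K$. Each pair in $\mathcal P_k$ has $|v_i|>\beta_k/4$ or $|w_j|>\beta_k/4$. Let $N$ be the number of singular values of $V$ above $\beta_k/4$. Each contributes at least $\beta_k/16$ to $x_k^2$, so $N\beta_k\le16x_k^2$. Exactly $2N$ indices $i$ have $|v_i|>\beta_k/4$. By Ky Fan's maximum principle,

$$\frac{\beta_k}2\sum_{i:|v_i|>\beta_k/4}\ \sum_jg_{ij}^2=\frac{\beta_k}2\sum_{i:|v_i|>\beta_k/4}\mathbf p_i^\top\hat G^2\mathbf p_i\le\beta_k\sum_{l\le N}\sigma_l(G)^2 .$$

The right side is at most $\beta_k(Na_k^2+2^ka_0^2)\le16a_k^2x_k^2+2^{-k}a_0^2$. The same argument applies to $W$. Hence $A_k\le16a_k^2(x_k^2+y_k^2)+\rho_k^2a_0^2$, and (10) follows. ∎

### 4.3 LHU algorithm

The Layered Hypentropy Update (LHU) follows the regularized leader, with regularizer

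$$\Psi_t=\sum_{k=0}^K\Big(18\,\theta_{t,k}+42\,b_{t,k}+3\rho_k\sqrt{Q_t}\Big)H_k .\tag{11}$$

The numbers $b_{t,k}$ record unexpectedly large singular values.

> **Algorithm 1: Layered Hypentropy Update (LHU)**
>
> **Input:** compact convex $\mathcal K\subseteq B_{\rm tr}(1)$.
>
> Initialize $S^0=0$, $Q_0=0$ and $q_{0,k}=b_{0,k}=0$. For $t=1,2,\dots$:
>
> 1. Predict $W^t\in\arg\min_{W\in\mathcal K}\ \langle S^{t-1},W\rangle+\Psi_{t-1}(W)$.
> 2. Receive $G^t$ and set $a_{t,k}=\sigma_{2^k}(G^t)$ for $0\le k\le K$.
> 3. Set $S^t=S^{t-1}+G^t$ and $Q_t=Q_{t-1}+a_{t,0}^2$. Update $q$ and $\theta$ by (4).
> 4. Let $\epsilon_t=\max_k(a_{t,k}-b_{t-1,k})_+$. Obtain $b_t$ from $b_{t-1}$ by adding $\epsilon_t$ to one maximizing coordinate.

On the full ball, von Neumann's trace inequality shows that $W^t$ can be taken to share its singular vectors with $-S^{t-1}$. A round therefore costs two singular value decompositions and one separable convex program over $\{w\in\mathbb R^r_+:\sum_iw_i\le1\}$.

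The analysis uses the following standard lemma, proved in App. A.

**Lemma 7.** Let $\Psi_0=0,\Psi_1,\dots$ be continuous. Let $R_1,R_2,\dots$ be convex and differentiable, with Bregman divergences $D_{R_t}$. Suppose that $W^t$ minimizes $\langle S^{t-1},\cdot\rangle+R_t$ and $V^t$ minimizes $\langle S^t,\cdot\rangle+\Psi_t$ over $\mathcal K$. Then $\operatorname{Regret}_T(U)\le\Psi_T(U)+\sum_t\Delta_t$, where

$$\Delta_t=\langle G^t,W^t-V^t\rangle-D_{R_t}(V^t\|W^t)-(\Psi_t-R_t)(V^t)-(R_t-\Psi_{t-1})(W^t).$$

We can now prove the main regret bound.

**Theorem 8 (Self-Tuning Regret).** For every compact convex $\mathcal K\subseteq B_{\rm tr}(\tau)$, every sequence of gradients and every $T$,

$$\operatorname{Regret}_T(\mathrm{LHU})\le\tau\,(77\,\Gamma+44\,J).$$

Against a given comparator $U$, the term $\Gamma$ may be replaced by $\Lambda(U/\tau)$.

*Proof.* We apply Lemma 7 with $R_t=\Psi_{t-1}$. Fix $t$, and abbreviate $V=V^t$, $W=W^t$, $\theta_k=\theta_{t-1,k}$, $b_k=b_{t-1,k}$ and $\delta_k=\delta_{t,k}$. Let $x_k,y_k,z_k$ be as in Theorem 6. Since $b$ and $Q$ never decrease, (8) gives

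$$(\Psi_t-R_t)(V)\ge18\sum_k\delta_kE_k(V).\tag{12}$$

*Clipping.* Let $\tilde G$ be $G^t$ with each singular value $\sigma$ replaced by $(\sigma-\epsilon_t)_+$, and let $\tilde a_k=\sigma_{2^k}(\tilde G)$. Since $\|W-V\|_1\le2$,

$$\langle G^t,W-V\rangle\le\langle\tilde G,W-V\rangle+2\epsilon_t .$$

By the choice of $\epsilon_t$, we have $\tilde a_k\le\min\{a_{t,k},b_k\}$. The map $a\mapsto a^2/(a+\theta_k)$ is nondecreasing, so $\tilde a_k^2\le\delta_k(\tilde a_k+\theta_k)\le\delta_k(b_k+\theta_k)$.

*One round.* Apply (10) to $\tilde G$. The triangle inequality gives $y_k\le x_k+z_k$, and hence $\sqrt{x_k^2+y_k^2}\le\sqrt2\,x_k+z_k$. Thus

$$\begin{aligned}
4\tilde a_kz_k\sqrt{x_k^2+y_k^2}&\le6\tilde a_kx_kz_k+4b_kz_k^2\\
&\le3\delta_kx_k^2+(3\theta_k+7b_k)z_k^2&&[\text{AM–GM}]\\
&\le12\,\delta_kE_k(V)+(18\theta_k+42b_k)D_k(V\|W)&&[\text{by (9)}].
\end{aligned}$$

Next, $b_0$ is either zero or the spectral norm of an earlier gradient, so $\tilde a_0\le\sqrt{Q_{t-1}}$. By AM–GM and (9),

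$$\rho_k\tilde a_0z_k\le3\rho_k\sqrt{Q_{t-1}}\,D_k(V\|W)+\frac{\rho_k\tilde a_0^2}{2\sqrt{Q_{t-1}}}.$$

Sum the last two displays over $k$. The divergence terms add up to $D_{R_t}(V\|W)$, and (12) covers the terms in $E_k(V)$. Therefore

$$\Delta_t\le2\epsilon_t+\frac{3\tilde a_0^2}{\sqrt{Q_{t-1}}}\le2\epsilon_t+8\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big).$$

The last step uses $Q_t\ge Q_{t-1}+\tilde a_0^2$, together with $\sqrt{Q+a^2}-\sqrt Q\ge a^2/((1+\sqrt2)\sqrt Q)$ for $a^2\le Q$.

*Summing.* Each nonzero $b_{T,k}$ equals $a_{t,k}$ for the last round $t$ that changed it. Each round changes at most one coordinate, so these rounds are distinct. Hence $\sum_t\epsilon_t=\sum_kb_{T,k}\le J$, and $\sum_t\Delta_t\le2J+8\sqrt{Q_T}$. Lemma 5 and $H_k(U)\le1$ give

$$\Psi_T(U)\le18\sqrt8\,\Lambda(U)+42J+18\sqrt{Q_T}.$$

The theorem follows from $\sqrt{Q_T}\le\Lambda(U)\le\Gamma$ and $18\sqrt8+26<77$. ∎

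The jump term disappears if the learner is told, before round $t$, a spectrum $s^t$ with $\sigma_i(G^t)\le s^t_i$ for all $i$. It can then compute $\theta_{t,k}$ and $Q_t$ from the announced spectra before predicting.

**Theorem 9 (Announced Spectra).** In this setting, let $W^t$ minimize $\langle S^{t-1},\cdot\rangle+R_t$ over $\mathcal K$, where

$$R_t=\sum_k\Big(24\,\theta_{t-1,k}+24\,\theta_{t,k}+3\rho_k\sqrt{Q_t}\Big)H_k .$$

Then $\operatorname{Regret}_T(U)\le160\,\tau\Lambda(U/\tau)\le160\,\tau\Gamma(s)$, with $\Lambda$ computed from $s$.

*Proof.* Apply Lemma 7 with $\Psi_t=\sum_k(48\theta_{t,k}+3\rho_k\sqrt{Q_t})H_k$. Keep the abbreviations above and write $a_k=a_{t,k}$. By (8), both $\Psi_t-R_t$ and $R_t-\Psi_{t-1}$ are at least $24\sum_k\delta_kE_k$.

Let $M_k=x_k^2+y_k^2$ and $\zeta_k=z_k^2/2$. Since $z_k\le x_k+y_k$, we have $\zeta_k\le M_k$. Then

$$\begin{aligned}
4a_kz_k\sqrt{M_k}&\le6\sqrt{\delta_kM_k\,(a_k+\theta_k)\zeta_k}&&[\text{by (4)}]\\
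&\le3\delta_kM_k+3(\delta_k+2\theta_k)\zeta_k&&[\text{AM–GM and (5)}]\\
&\le6\delta_kM_k+3\theta_kz_k^2\\
&\le24\,\delta_k\big(E_k(V)+E_k(W)\big)+18\,\theta_kD_k(V\|W)&&[\text{by (9)}].
\end{aligned}$$

As before, $\rho_ka_0z_k\le3\rho_k\sqrt{Q_t}\,D_k(V\|W)+\rho_ka_0^2/(2\sqrt{Q_t})$. So (10) gives

$$\Delta_t\le3a_0^2/\sqrt{Q_t}\le6\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big).$$

By Lemma 5, the regret is at most $48\sqrt8\,\Lambda(U)+24\sqrt{Q_T}\le160\,\Lambda(U)$. ∎

## 5 Optimality Results

Throughout this section $\mathcal K=B_{\rm tr}(\tau)$.

### 5.1 A Lower Bound for Every Sequence

We use Khintchine's inequality with the constant of Szarek (1976). It states that independent uniform signs $\xi_t$ and reals $c_t$ satisfy $\mathbb E|\sum_t\xi_tc_t|\ge(\frac12\sum_tc_t^2)^{1/2}$.

**Theorem 10.** For every sequence of spectra $s$, there is a random sequence of diagonal gradients with $\sigma(G^t)=s^t$ on which every learner, possibly randomized, has expected regret at least $\tau\Gamma(s)/\sqrt8$.

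*Proof.* Fix an optimal ordered partition. Let $\xi_t,\xi_t'$ be independent uniform signs, and put

$$X_k=\sum_{t\in I_k}\xi_t\cdot2^{-k}\sum_{i\le2^k}s_i^t .$$

Each inner average is at least $s^t_{2^k}$, so $\sum_k\mathbb E|X_k|\ge\Gamma(s)/\sqrt2$.

We construct nested sets $\mathcal A_L\supset\dots\supset\mathcal A_0$ of diagonal positions, with $|\mathcal A_k|=2^k$. During $I_L$, play $\xi_t\operatorname{diag}(s^t)$. Let $\mathcal A_L=\{1,\dots,2^L\}$, and let $\varepsilon$ be the sign of $X_L$, with $\varepsilon=1$ if $X_L=0$.

For $k<L$, split $\mathcal A_{k+1}$ into its lower and upper halves. In round $t\in I_k$, place the $2^k$ largest entries of $s^t$ on the lower half, multiplied by $\xi_t$. Place the other entries on the remaining diagonal positions, multiplied by $\xi'_t$. Let $\mathcal A_k$ be the lower half if $\varepsilon X_k>0$ and the upper half if $\varepsilon X_k<0$. Break ties with a fair coin.

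Let $Y_k$ be $\varepsilon$ times the average, over $\mathcal A_k$, of the diagonal of the cumulative gradient at the end of $I_k$. Then $Y_L=|X_L|$. For $k<L$, condition on everything before $I_k$. Each half is chosen with probability $1/2$, so the earlier rounds contribute $Y_{k+1}$ to $Y_k$ in expectation. The choice is independent of the signs $\xi'_t$, so the rounds of $I_k$ contribute $\mathbb E(X_k)_+=\frac12\mathbb E|X_k|$. Since $\mathcal A_0$ is a single position,

$$\mathbb E\|S^T\|_\infty\ge\mathbb EY_0\ge\tfrac12\sum_k\mathbb E|X_k|\ge\Gamma(s)/\sqrt8 .$$

Each gradient has mean zero given the past, so the learner's expected loss is zero. The best comparator has loss $-\tau\|S^T\|_\infty$. ∎

**Corollary 11 (Minimax Regret).**

(a) For every $s$, the minimax regret against gradients with $\sigma(G^t)=s^t$ lies between $\tau\Gamma(s)/\sqrt8$ and $160\,\tau\Gamma(s)$.

(b) Let $\mathcal C$ be a class of gradient sequences of length $T$. Suppose it is closed under reordering the rounds and under replacing any gradient by a matrix with the same singular values. Then the worst-case regret of LHU on $\mathcal C$ is at most $343$ times the minimax regret on $\mathcal C$.

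*Proof.* Part (a) combines Theorems 9 and 10. For (b), let $\Gamma^*=\sup_{\mathcal C}\Gamma$. By (2) and Theorem 8, LHU has regret at most $121\tau\Gamma^*$. By Theorem 10, the minimax regret is at least $\tau\Gamma^*/\sqrt8$. ∎

Part (b) covers the constraint $G^t\in\mathcal G$ for any set $\mathcal G$ that is invariant under left and right multiplication by orthogonal matrices. LHU does not need to know $\mathcal G$.

### 5.2 Explicit Rates

**Corollary 12.**

(a) Let $g$ be a spectrum. Under the constraints $\sigma_i(G^t)\le g_i$, both the minimax regret and the worst-case regret of LHU are within universal constants of $\tau\big(T\sum_{i<2^T}g_i^2/i\big)^{1/2}$.

(b) Let $F=\sum_t\|G^t\|_2^2>0$. On every sequence,

$$\operatorname{Regret}_T(\mathrm{LHU})\le121\,\tau\min\Big\{\sqrt{Q_T\log_2(2r)},\ \sqrt{2Q_T\log_2(8F/Q_T)},\ \inf_{p\ge2}\Big(p\sum_t\|G^t\|_p^2\Big)^{1/2}\Big\}.$$

*Proof.* (a) By the proof of Corollary 11, it suffices to estimate $\Gamma(g,\dots,g)$ for $g\ne0$. Let $Z_j=\sum_{k<j}g_{2^k}^2$. Grouping indices dyadically gives

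$$\sum_{i<2^T}g_i^2/i\le Z_T\le2\sum_{i<2^T}g_i^2/i .$$

At most $T$ intervals are nonempty, so Cauchy–Schwarz and the monotonicity of $g$ give $\Gamma\le\sqrt{TZ_T}$. Conversely, let $j=\lceil T/2\rceil$ and allot $\lceil Tg_{2^k}^2/(2Z_j)\rceil$ rounds to each level $k<j$. The total is an integer below $T/2+j$, hence at most $T$. This gives $\Gamma\ge\sqrt{TZ_j/2}\ge\frac12\sqrt{TZ_T}$.

(b) The three expressions do not depend on the order of the rounds. By (2), it suffices to show that each bounds $\Gamma$. The first is (1). For the third, use $\sigma_{2^k}(G)\le2^{-k/p}\|G\|_p$, Cauchy–Schwarz, and $\sum_{k\ge0}4^{-k/p}\le p$. For the second, let $j=\lceil\log_2(F/Q_T)\rceil$. The levels $k<j$ contribute at most $\sqrt{jQ_T}$. By the argument for $p=2$, the others contribute at most $\sqrt{2^{1-j}F}\le\sqrt{2Q_T}$. The sum is at most $\sqrt{2(j+2)Q_T}$. ∎

The first bound in (b) recovers the rate of SHU with no tuning. The second replaces the dimension by the average stable rank $F/Q_T$.

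**A strict improvement.** Take $g_i=1/\log(ei)$. The series $\sum_ig_i^2/i$ converges, so LHU has regret $O(\tau\sqrt T)$ in every dimension. App. B shows that SHU has regret $\Omega(\tau\sqrt{T\log r})$ for large $T$, whatever its parameters. The Schatten bounds also grow with $r$, because for all $p\ge2$,

$$p\|g\|_p^2\ge p\max\{1,r^{2/p}g_r^2\}=\Omega(\log r/\log\log r).$$

**The order of the rounds matters.** Consider blocks $j=1,\dots,B$ of $N$ rounds each, where $3\cdot4^B$ divides $N$. In block $j$, each gradient has $2^{4^j}$ nonzero singular values, all equal to $(N4^j)^{-1/2}$.

If the ranks decrease over time, spread block $j$ evenly over the levels in $(4^{j-1},4^j]$. This gives $\Gamma\ge\sqrt3B/2$. If the ranks increase, and block $j$ is the first to contribute, then at most $4^j+1$ levels contribute. Hence $\Gamma^2\le\max_j(4^j+1)\sum_{l\ge j}4^{-l}<2$. Since $J\to0$ as $N\to\infty$, LHU benefits from the favorable order without being told about it.

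**Spread-out comparators.** Announcing $s^t_i=G_\infty$ in Theorem 9 gives regret $160\,G_\infty\sqrt{T(2+\mathcal D(U))}$ on any compact convex subset of the unit ball. For an $r\times r$ density matrix with eigenvalues $u_i$,

$$\mathcal D(U)\le\sum_iu_i\log(1+2ru_i)\le2+\sum_iu_i\log(ru_i).$$

The last sum is the relative entropy in the bound of Gong et al. (2025).

## 6 Discussion

Giving each scale of the hypentropy its own weight yields a self-tuning update. It also identifies the minimax regret on the trace-norm ball for every sequence of gradient spectra. We have not optimized the constants, and for flat spectra they are larger than those of a tuned SHU.

Two questions remain. App. C shows that a learner with no advance information must pay something beyond $O(\Gamma)$, but $J$ need not be the smallest possible correction. It would also be interesting to find a refinement of $\Gamma$ that accounts for singular vectors.

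## A Follow the Regularized Leader

Lemma 7 is a form of the usual analysis with changing regularizers (see McMahan, 2017).

*Proof of Lemma 7.* Let $f_t=\min_{V\in\mathcal K}\langle S^t,V\rangle+\Psi_t(V)$, so that $f_0=0$. First-order optimality of $W^t$ gives

$$\begin{aligned}
\langle S^{t-1},V^t\rangle+R_t(V^t)&\ge\langle S^{t-1},W^t\rangle+R_t(W^t)+D_{R_t}(V^t\|W^t)\\
&\ge f_{t-1}+(R_t-\Psi_{t-1})(W^t)+D_{R_t}(V^t\|W^t).
\end{aligned}$$

The left side equals $f_t-\langle G^t,V^t\rangle-(\Psi_t-R_t)(V^t)$. Rearranging gives $\langle G^t,W^t\rangle\le f_t-f_{t-1}+\Delta_t$. Sum over $t$ and use $f_T\le\langle S^T,U\rangle+\Psi_T(U)$. ∎

## B Connections to SHU

By (3), SHU gives all scales above $\beta$ the same weight. We show that this restriction has a cost. SHU starts at $0$, moves to $\beta\sinh(\operatorname{arcsinh}(W^t/\beta)-\eta G^t)$, and projects in the hypentropy divergence. In this appendix and the next, $m=n=r$, $\mathcal K=B_{\rm tr}(1)$, and $P_d$ is the projection onto the first $d$ coordinates.

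**Theorem 13.** Let $g_i=1/\log(ei)$, let $r$ be large enough that $g_r^2\sqrt r\ge1$, and let $4$ divide $T$. For all $\eta,\beta>0$, the worst-case regret $\mathcal R$ of SHU under the constraints $\sigma_i(G^t)\le g_i$ satisfies

$$\mathcal R\ge\tfrac18\min\big\{g_rT,\ \sqrt{T\log r}\big\}.$$

*Proof.* Assume $\mathcal R<g_rT/8$. For $d\in\{1,r\}$, play $-g_dP_d$ for $T/2$ rounds, followed by $T/4$ pairs $(g_dP_d,-g_dP_d)$. We compare with $P_d/d$.

The iterates have the form $\beta\sinh(y_t)P_d$. Here $y_1=0$, each update moves $y$ by $\pm\eta g_d$, and the projection clips $y$ to $[-Y_d,Y_d]$ with $Y_d=\operatorname{arcsinh}(1/(d\beta))$. The last claim follows from first-order optimality, since $P_d/d$ maximizes $\langle P_d,\cdot\rangle$ on the ball.

A round in the first half costs regret $g_d(1-\sinh y_t/\sinh Y_d)\ge0$. This is at least $g_d/2$ while $y_t\le Y_d/2$. Each later pair has nonnegative regret. So $\mathcal R\ge\frac14\min\{g_dT,Y_d/\eta\}$. Our assumption then forces $Y_d/\eta<g_dT/2$. Hence $\mathcal R\ge Y_d/(4\eta)$, and $y$ reaches $Y_d$ by the end of the first half.

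Every pair therefore starts at $Y_d$. On $(0,Y_d]$ the derivative of $\log\sinh$ is at least $\coth Y_d=\sqrt{1+d^2\beta^2}$. With $x=\eta g_d\coth Y_d$, each pair thus costs at least $g_d(1-e^{-x})\ge\frac12g_d\min\{1,x\}$. The assumption forces $x<1$, so $\mathcal R\ge T\eta g_d^2\sqrt{1+d^2\beta^2}/8$.

Using both values of $d$, we get

$$\mathcal R\ge\frac{\operatorname{arcsinh}(1/\beta)}{4\eta},\qquad\mathcal R\ge\frac{T\eta}8\max\{1,\beta\sqrt r\}.$$

Since $\operatorname{arcsinh}$ is increasing and concave on $[0,\infty)$,

$$\max\{1,\beta\sqrt r\}\operatorname{arcsinh}(1/\beta)\ge\operatorname{arcsinh}\sqrt r\ge\tfrac12\log r .$$

Multiplying the two bounds gives $\mathcal R^2\ge T\log r/64$. ∎

## C The Jump Term

Without announced spectra, no learner has regret $O(\Gamma)$ on all sequences with a dimension-free constant.

**Theorem 14.** For every integer $B\ge1$ there are $r$, $T$ and a random sequence of gradients such that $\Gamma\le3$ always, while every learner has expected regret at least $B/e$.

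*Proof.* We build a finite binary tree by recursion. The procedure $\mathrm{Build}(B+1)$ creates a leaf. For $j\le B$, the procedure $\mathrm{Build}(j)$ creates a *block of generation $j$*. This is a complete binary tree of depth $\ell=4^j(N+1)$, where $N$ is the number of leaves created so far. It then calls $\mathrm{Build}(j+1)$ at each of the $2^\ell$ exits of the block, from left to right.

Run $\mathrm{Build}(1)$ and number the leaves $1,\dots,r$ from the left. For an internal node $v$, let $d_v$ be the largest leaf in its left subtree. Let $\alpha_v=1/\ell$, where $\ell$ is the depth of its block. Along every path from the root to a leaf, $\sum_v\alpha_v=B$.

Fix an integer $M\ge B\log_2(2r)$. The adversary starts at the root. In each round at node $v$, with probability $1/(M+1)$ it plays the *jump* $\alpha_vP_{d_v}$ and moves to the right child. Otherwise it plays $-(\alpha_v/M)P_{d_v}$. After $M$ rounds at $v$ without a jump, it moves to the left child. At a leaf it plays zeros until a common horizon $T$.

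Each gradient has mean zero given the past, so every learner has expected loss zero. Let $i$ be the final leaf, and compare with the projection onto coordinate $i$. This comparator has loss $0$ at nodes where the path turns right and $-\alpha_v$ at nodes where it turns left. A left turn has probability $(1+1/M)^{-M}\ge1/e$. The expected regret is therefore at least $B/e$.

It remains to bound $\Gamma$. By subadditivity of the square root, we may bound separate groups of rounds separately. The squared spectral norms of the gradients other than jumps sum to at most $B/M$. By (1), they contribute at most $1$.

Now fix an ordered partition, and let $v$ be the node of the first jump with a nonzero contribution, if there is one. This jump lies in some $I_k$ with $2^k\le d_v$. All later rounds therefore lie in at most $k+1\le d_v$ intervals. The jumps in the block of $v$ contribute at most $1$. A later block on the path, of generation $j$, lies in the right subtree of $v$, so its depth satisfies $\ell\ge4^jd_v$. Its jumps have squared spectral norms summing to at most $1/\ell$, and so contribute at most $\sqrt{d_v/\ell}\le2^{-j}$. In total, $\Gamma\le1+1+\sum_{j\ge1}2^{-j}=3$. ∎
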